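# Weighted Polynomial Testers and a Dichotomy for Conditional Constraints on Many Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Many model checks ask whether the conditional law of a response lies in a given set $V$ in every one of $k$ strata, where the strata have unknown probabilities. Tight sample complexities are known for particular constraints: $k^{2/3}$ for closeness and $k^{6/7}$ for conditional independence. We treat every closed set $V$ over a fixed response alphabet, at small constant separation. (i) A polynomial saving over $k$ is possible if and only if $V$ is the zero set of a system of polynomials. (ii) Every other semialgebraic constraint needs $\Theta(k/\log k)$ samples. (iii) An irreducible, sign-changing equation of degree $d$ needs $\Theta(k^{1-1/(4d-1)})$ samples. (iv) For arbitrary $V$, the saving over $k/\log k$ is governed by how fast polynomials bounded on $V$ can grow outside it, and intermediate rates such as $k\exp(-\Theta(\sqrt{\log k}))$ occur. As an application, testing conditional independence given the stratum and a hidden variable takes $\Theta(k^{10/11})$ samples for two hidden states and $\Theta(k/\log k)$ for three.

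## 1 Introduction

Checking that a constraint holds in every subpopulation is a basic step in causal discovery and model validation. When the subpopulations are defined by many categorical covariates, they can outnumber the observations. Most observed strata then contain a single data point.

**Example.** Two symptoms are recorded along with a detailed patient profile. An analyst may ask whether the symptoms are independent given the profile, or whether an unrecorded disease with two or three states explains their dependence. Each question asks whether a small conditional probability table lies in a fixed set for every profile.

Formally, we observe copies of $(X,Z)$, where $X$ takes $k$ values and $Z$ takes a fixed number of values. We test whether the law of $Z$ given $X=x$ lies in $V$ for all $x$, against the alternative that its average distance from $V$ is at least $\varepsilon$. When $V$ consists of the fair coin alone, this is essentially closeness testing [2, 8]. When $V$ consists of product distributions, it is conditional independence testing [5].

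These results do not say which other constraints can be tested at a comparable cost. The difficulty lies in the unknown stratum probabilities. A violation can be spread over rare strata, while frequent strata that satisfy the constraint supply most of the repeated observations and conceal it.

We resolve this question with **weighted polynomial testers** and corresponding lower bounds. The testers multiply a polynomial witness of violation by a weight that depends on the unknown stratum probability. The weight makes the product estimable without bias and does not move its zeros.

Our **contributions** are:

1. We give upper and lower bounds for every closed $V$ in terms of an extremal problem for polynomials.
2. We characterize the constraints that need $k^{1-\Omega(1)}$ samples and those that need $\Theta(k/\log k)$. No semialgebraic constraint lies in between.
3. We obtain tight rates for hypersurfaces of every degree, rank constraints, and latent class models with two observed variables.

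## 2 Related work

**Testing particular constraints:** Closeness testing has complexity $\Theta(k^{2/3}\varepsilon^{-4/3})$ in the sublinear regime [2, 8, 23]. The closest work to ours is that of Canonne, Diakonikolas, Kane and Stewart [5], who obtain $\Theta(k^{6/7}\varepsilon^{-8/7})$ in this regime for binary conditional independence. Neykov et al. [14] treat continuous conditioning variables. For algebraic constraints we use the count-weighted statistic of [5]. We also use the splitting step of Diakonikolas and Kane [11] and, in lower bounds, the heavy masking elements of [2, 23].

**Symmetric properties:** Valiant's canonical tester [23] and the duality results of [16, 22] apply to broad classes of properties, but leave the rate of a given property to be worked out. The rate $k/\log k$ is known for entropy, support size, distance estimation and tolerant testing [6, 12, 22, 25], and for testing grainedness [7]. A general $O(k/\log k)$ upper bound is therefore to be expected. Our concern is when it can be improved under an exact null hypothesis. From this literature we take moment matching [17, 23, 25] and oscillating count weights of the kind used in [15, 25].

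**Constraints in latent variable and causal models:** Tests of polynomial and Verma constraints have been developed outside the sparse-strata regime [3, 21]. Zeng et al. [26] study estimation of average effects with many strata. Weights that cancel unstable denominators are familiar as overlap weights [10]. Ma et al. [13] use them for conditional long-term effects, and we take their expression for that effect in one application.

**Research gap:** We know of no earlier criterion that decides, from $V$, whether testing is polynomially cheaper than learning. Nor do we know of earlier tight rates for equations of degree above two or for hidden-variable constraints in this setting.

## 3 Problem formulation

**Setup:** Fix $m\ge2$. Let $\Delta\subset\mathbb R^m$ be the probability simplex, and let $V\subsetneq\Delta$ be closed and nonempty. For a distribution on $[k]\times[m]$, write $w_x=\Pr(X=x)$ and let $p_x$ be the law of $Z$ given $X=x$. Both are unknown and unrestricted. Put

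$$\operatorname{dist}(p)=\min_{v\in V}\|p-v\|_1,\qquad D=\sum_x w_x\operatorname{dist}(p_x).$$

By the triangle inequality, $D$ is within a factor two of the $\ell_1$ distance from the joint law to the nearest joint law that satisfies the constraint.

**Target:** Let $n^*(k,\varepsilon)$ be the least number of i.i.d. samples that distinguishes $D=0$ from $D\ge\varepsilon$ with both error probabilities at most $1/3$. We assume $\varepsilon\le\max_\Delta\operatorname{dist}$. Unless stated otherwise, $k\to\infty$ and constants may depend on $m$, $V$ and $\varepsilon$. "Small $\varepsilon$" means every fixed $\varepsilon\le\varepsilon_0(V)$. Logarithms are natural.

**Polynomials:** Let $\mathcal P_L$ be the space of real polynomial functions on $\Delta$ of degree at most $L$. Each is the restriction of a unique homogeneous form of degree $L$. We write $\|P\|_E=\sup_E|P|$.

We call $V$ *algebraic* if it is the common zero set in $\Delta$ of finitely many polynomials. It is *semialgebraic* if it is described by a finite Boolean combination of polynomial inequalities.

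**Growth index:** For $q\in\Delta$ and $B\in[1,\infty]$, define

$$\Psi_L(q,B)=\sup\{|P(q)|:\ P\in\mathcal P_L,\ \|P\|_V\le1,\ \|P\|_\Delta\le B\},$$

$$A(q,B)=\sup_{L\ge1}\frac{\Psi_L(q,B)^{1/L}}{L^2},\qquad \bar A(q,B)=\sup_{L\ge1}\frac{\Psi_{L+1}(q,B)^{1/L}}{L^2}.$$

We have $1\le\Psi_L\le B$ and $\Psi_L\le\Psi_{L+1}\le(A(L+1)^2)^{L+1}$. Hence

$$1\le A\le B,\qquad A\le\bar A\le16A^2. \tag{1}$$

Let $A_\varepsilon(B)$ and $\bar A_\varepsilon(B)$ be the infima of these indices over $\{q:\operatorname{dist}(q)\ge\varepsilon\}$.

## 4 Plug-in and collision testers

Two standard approaches serve as baselines. Table 1 lists the rates that they have to be compared with.

| Constraint in every stratum | Sample complexity | Source |
|---|---|---|
| Fair coin | $\Theta(k^{2/3})$ | [8, 23] |
| Independence | $\Theta(k^{6/7})$ | [5] |
| Independence given two hidden states | $\Theta(k^{10/11})$ | Corollary 6.1 |
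| Irreducible, sign-changing equation of degree $d$ | $\Theta(k^{1-1/(4d-1)})$ | Corollary 5.5 |
| Success probability is zero or a power of $1/2$ | $k\exp(-\Theta(\sqrt{\log k}))$ | Corollary 6.3 |
| Independence given three hidden states | $\Theta(k/\log k)$ | Corollary 6.1 |
| Any semialgebraic, non-algebraic constraint | $\Theta(k/\log k)$ | Theorem 5.3 |

**Table 1:** Rates for small fixed $\varepsilon$.

• **Plug-in tester:** Learning the joint law in $\ell_1$ gives $n^*=O(k/\varepsilon^2)$.

• **Collision tester:** For $S\in\mathcal P_\ell$, viewed as a form, define its polarization

$$\tilde S(z_1,\dots,z_\ell)=\frac1{\ell!}\sum_{I\subseteq[\ell]}(-1)^{\ell-|I|}S\Big(\sum_{i\in I}e_{z_i}\Big).$$

For independent $Z_i\sim p$,

$$\mathbb E\tilde S(Z_1,\dots,Z_\ell)=S(p),\qquad |\tilde S|\le(2e)^\ell\|S\|_\Delta. \tag{2}$$

If stratum $x$ is observed $N_x$ times, the construction of [5] leads to

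$$T_{\rm col}=\sum_x N_x\mathbf 1\{N_x\ge\ell\}\,\tilde S(Z_{x,1},\dots,Z_{x,\ell}). \tag{3}$$

**Why collisions are not enough:** In (3), a rare stratum receives weight of order $(nw_x)^{\ell-1}$ relative to its mass. This is harmless if $S$ vanishes exactly on $V$. If $S$ is only small on $V$, frequent strata that satisfy the constraint can outweigh rare strata that violate it. General constraints need weights that reach much rarer strata.

## 5 Our weighted polynomial testers

**Main idea:** In a stratum with $\mathrm{Poi}(s)$ observations, we estimate $\omega(s)S(p)$ in place of $S(p)$. We design $\omega$ to be close to one already when $s$ is a large multiple of $1/\log k$.

**Overview:** Section 5.1 constructs the weights and Section 5.2 selects the polynomials. Section 5.3 states the resulting bounds and the classification.

### 5.1 Weighting the polynomial statistic

Given $S\in\mathcal P_\ell$ and $B>1$, set

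$$M=\frac{\log B}{\ell},\qquad a_j=1-\frac{(-M)^j\,2^{2j+1}j!}{(2j+2)!}.$$

Note that $a_0=0$. Assign the observations in a stratum independently and uniformly to $\ell$ groups. Let $N_i$ be the size of group $i$ and $Z_i$ its first observation. Define

$$\Xi(S)=\tilde S(Z_1,\dots,Z_\ell)\prod_{i=1}^\ell a_{N_i},$$

with $\Xi(S)=0$ if a group is empty.

**Lemma 5.1 (Weights).** *For $\mathrm{Poi}(s)$ observations from $p$, we have $\mathbb E\,\Xi(S)=\omega_\ell(s)S(p)$, where*

$$\Big(1+\frac{3\ell^2}{s\log B}\Big)^{-\ell}\le\omega_\ell(s)\le1.$$

*Moreover, $|\Xi(S)|\le11^\ell B\|S\|_\Delta$.*

*Proof.* See Appendix A.1.

> **Weighted polynomial tester.** The input is a budget $n$ and polynomials $S_i\ge0$ on $\Delta$ with $\sum_iS_i\le1$ on $V$.
>
> 1. Draw $\mathrm{Poi}(n)$ samples. Split a stratum seen $c$ times into $c+1$ copies. Send each later sample from that stratum to a uniformly random copy.
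> 2. Draw $\mathrm{Poi}(n)$ new samples, and compute $\Xi_x=\sum_i\Xi(S_i)$ in each new stratum $x$.
> 3. Draw $\mathrm{Poi}(n)$ further samples, with stratum counts $N_x$. Reject if $\sum_xN_x\Xi_x>2n$.

### 5.2 Instantiations

**General constraints:** Equip $\mathcal P_L$ with the norm $\max\{\|P\|_V,\|P\|_\Delta/B\}$. Its dimension $m_L$ is at most $m^L$. By Auerbach's lemma, it has a basis $P_1,\dots,P_{m_L}$ of unit vectors whose coordinate functionals have norm one. We use

$$S_L=\frac{2^{-L}}{m_L}\sum_iP_i^2\in\mathcal P_{2L},\qquad1\le L\le\log B. \tag{4}$$

When the growth index is small, we use a single polynomial of fixed degree instead.

**Algebraic constraints:** After Step 1, we use (3) with a nonnegative polynomial whose zero set is $V$. Three degrees describe this case:

- $d$ is the least degree of a system of equations with zero set $V$.
- $r_+$ is the least degree of a polynomial that is nonnegative on $\Delta$ and has zero set $V$.
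- $r_-$ is the least $r$ with the following property. If a probability measure on $\Delta$ has the same moments up to degree $r$ as one supported on $V$, then it is itself supported on $V$.

The last quantity is analogous to the group size that determines a finite mixture [24].

### 5.3 Theoretical guarantees

**Theorem 5.2 (General bounds).** *There is a constant $C_V$, depending only on $V$, such that for fixed $\varepsilon$ and large $k$:*

$$\text{(a)}\quad n^*(k,\varepsilon)\lesssim\frac{k}{A_{\varepsilon/2}(k^{1/20})\log k},\qquad\qquad\text{(b)}\quad n^*(k,\varepsilon)\gtrsim\frac{k}{\bar A_{C_V\varepsilon}(k)\log k}.$$

*Part (b) applies whenever its right side is at least $\log^2k$.*

**Theorem 5.3 (Classification).** *Every closed, nonempty $V\subsetneq\Delta$ falls into exactly one of three cases. For small $\varepsilon$:*

1. *If $V$ is algebraic, then $n^*=O(k^{1-1/(4d-1)})$.*
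2. *If $V$ is not algebraic and $A(q,\infty)=\infty$ for all $q\notin V$, then $n^*=k^{1-o(1)}$ and $n^*=o(k/\log k)$.*
3. *If $A(q,\infty)<\infty$ for some $q\notin V$, then $n^*=\Theta(k/\log k)$.*

*Case 3 contains every semialgebraic set that is not algebraic, and every $V$ with nonempty interior in $\Delta$.*

Thus one inequality that cannot be replaced by equations already makes exact testing as costly as estimating the distance between two distributions on $[k]$.

**Theorem 5.4 (Exponents).** *Let $V$ be algebraic and contain a strictly positive vector. Then $d\le r_-\le r_+\le2d$, and for small $\varepsilon$,*

$$k^{1-1/(2r_--1)}\lesssim n^*(k,\varepsilon)\lesssim k^{1-1/(2r_+-1)}.$$

*If no nonzero polynomial of degree below $r_+$ is nonnegative on $\Delta$ and vanishes on $V$, then $r_-=r_+$.*

*Suppose that $r_-=r_+=r$ and that some $S\in\mathcal P_r$ vanishes on $V$ and satisfies $S\ge\operatorname{dist}^r$. Then, uniformly over $k^{-1/(2r)}\le\varepsilon\le\varepsilon_0(V)$,*

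$$n^*(k,\varepsilon)\asymp k^{\frac{2r-2}{2r-1}}\,\varepsilon^{-\frac{2r}{2r-1}}. \tag{5}$$

The known sublinear rates for closeness and conditional independence correspond to $r=2$ and $r=4$.

**Corollary 5.5 (Hypersurfaces).** *Let $Q$ be a squarefree form of degree $d$, each of whose irreducible real factors changes sign in the interior of $\Delta$. For $V=\{p\in\Delta:Q(p)=0\}$ and small $\varepsilon$, we have $n^*=\Theta(k^{1-1/(4d-1)})$.*

*Proof.* See Appendices A and B for the upper and lower bounds in Theorems 5.2 and 5.4. Appendix C proves the remaining claims.

## 6 Applications

Throughout this section, $\varepsilon$ is small and fixed.

**Hidden variables:** Let $Z=(Z_1,Z_2)\in[a]\times[b]$. We test whether some unobserved $H$ with $h$ states makes $Z_1$ and $Z_2$ independent given $(X,H)$. The hypothesis is vacuous when $h\ge\min(a,b)$.

**Corollary 6.1.** *For $1\le h<\min(a,b)$, the sample complexity is $\Theta(k^{6/7})$ if $h=1$, $\Theta(k^{10/11})$ if $h=2$, and $\Theta(k/\log k)$ if $h\ge3$. Testing only that every conditional table has rank at most $h$ takes $\Theta(k^{1-1/(4h+3)})$ samples.*

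**Treatment effects:** Consider a binary treatment and a binary outcome. The constraint that the treated success rate is at least the control rate has nonempty interior, so it needs $\Theta(k/\log k)$ samples by Theorem 5.3.

Now suppose that treatment and outcome are never recorded together, but are linked by a surrogate with $g\ge3$ levels [1]. Within a stratum, let $\alpha_i,\beta_i$ be the probabilities of a treated or control record with surrogate level $i$. Let $u_i$ be the probability of an outcome record at that level, and $y_i$ the probability of a successful one. Under surrogacy and comparability, the conditional long-term effect is [13]

$$\tau=\sum_{i=1}^g\Big(\frac{\alpha_i}{\sum_j\alpha_j}-\frac{\beta_i}{\sum_j\beta_j}\Big)\frac{y_i}{u_i}.$$

**Corollary 6.2.** *Testing that $\tau=0$ in every stratum where it is defined takes $\Theta(k^{1-1/(4g+7)})$ samples.*

**Intermediate rates:** For binary $Z$, identify $\Delta$ with $[0,1]$.

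**Corollary 6.3.** *For $V=\{0\}\cup\{2^{-j}:j\ge0\}$, we have $n^*=k\exp(-\Theta(\sqrt{\log k}))$. For $V=\{0\}\cup\{j^{-a}:j\ge1\}$ with $a>0$,*

$$n^*\asymp\frac{k}{\log k}\Big(\frac{\log\log k}{\log k}\Big)^{\max(a-2,\,0)}.$$

The transition at $a=2$ shows that the factor $L^2$ in the growth index is intrinsic.

*Proof.* See Appendix D for all three corollaries.

**Conclusion:** Polynomial equations are exactly the conditional constraints that can be tested with polynomially fewer samples than strata. All other semialgebraic constraints share the rate $k/\log k$. We do not determine the exact exponent for algebraic sets with $r_-<r_+$ or with no strictly positive point. In Case 2, our bounds need not agree up to constants for every $V$. The dependence on a growing response alphabet also remains open.

## A Proofs of the upper bounds

We first record two properties of Step 1.

**Splitting.** The step leaves $D$ unchanged. If $c_x\sim\mathrm{Poi}(nw_x)$, then $\mathbb E(c_x+1)^{-1}\le(nw_x)^{-1}$. The expected sum of squared masses after splitting is therefore at most $1/n$.

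From now on, $x$ indexes the new strata and $s_x$ is $n$ times the mass of $x$. By Markov's inequality, with probability at least $0.9$,

$$\#\{\text{strata}\}\le k+20n,\qquad\sum_x(s_x+s_x^2)\le21n. \tag{6}$$

We condition on this event. Truncating each Poisson batch at $2n$ adds only $O(1/n)$ to the error probability.

**Mass of violations.** Suppose $n\le k$ and $D\ge\varepsilon$. Since $\operatorname{dist}\le2$, strata with distance at least $\varepsilon/2$ have mass at least $\varepsilon/4$. Strata with $s_x<s_0:=\varepsilon n/(168k)$ have mass at most $\varepsilon/8$. Hence

$$\sum_{x:\ s_x\ge s_0,\ \operatorname{dist}(p_x)\ge\varepsilon/2}s_x\ \ge\ \varepsilon n/8. \tag{7}$$

### A.1 Proof of Lemma 5.1

The group sizes are independent $\mathrm{Poi}(\sigma)$ variables with $\sigma=s/\ell$. Put $y^2=M\sigma=s\log B/\ell^2$. The expansion

$$\frac{\sin^2y}{y^2}=\sum_{j\ge0}\frac{(-1)^j2^{2j+1}y^{2j}}{(2j+2)!}$$

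gives $\mathbb Ea_{N_i}=1-e^{-\sigma}\sin^2y/y^2$. By (2), the mean of $\Xi(S)$ is $\omega_\ell(s)S(p)$ with $\omega_\ell(s)=(\mathbb Ea_{N_1})^\ell$.

We have $\sin^{-2}y\ge y^{-2}+1/3$ for all $y>0$. For $y<\pi$, this follows from the Laurent series of $\sin^{-2}y$, whose coefficients are nonnegative. For $y\ge\pi$, the right side is below one. Thus

$$(1+3/y^2)^{-1}\le\mathbb Ea_{N_i}\le1,$$

which proves the bounds on $\omega_\ell$.

Finally, $(2j+1)\binom{2j}{j}\ge4^j$ gives $|1-a_j|\le M^j/j!\le e^M$. So $|a_j|\le2e^M$, and (2) yields $|\Xi(S)|\le(4e)^\ell B\|S\|_\Delta$. ∎

### A.2 Proof of Theorem 5.2(a)

Set $B=k^{1/20}$, $A=A_{\varepsilon/2}(B)$ and $n=Ck/(A\log k)$, where $C\ge1$ is a large constant. For large $k$, we have $k/(B\log k)\le n\le k$. Also $s_0\log B=C'/A$, where $C'=\varepsilon C/3360$.

Let $\psi(s,p)\ge0$ be the mean of $\Xi_x$ in a stratum with parameters $(s,p)$. By Lemma 5.1, $\psi\le1$ when $p\in V$. We choose the polynomials so that $|\Xi_x|\le B^8$ and

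$$\psi(s,q)\ge24/\varepsilon\quad\text{whenever }s\ge s_0\text{ and }\operatorname{dist}(q)\ge\varepsilon/2. \tag{8}$$

Put $A_0=15m/\sqrt\varepsilon$.

**Case $A\ge A_0$.** Use (4). We have $S_L\le2^{-L}$ on $V$ and $S_L\le2^{-L}B^2$ on $\Delta$. Lemma 5.1 then gives

$$|\Xi_x|\le\sum_{L\le\log B}121^L\,2^{-L}B^3\le B^8.$$

The coordinate functionals have norm one, so $\Psi_L(q,B)\le\sum_i|P_i(q)|$. By Cauchy–Schwarz,

$$S_L(q)\ge2^{-L}m^{-2L}\Psi_L(q,B)^2.$$

Degrees $L>\log B$ contribute at most $e<A_0$ to the supremum defining $A(q,B)$. So for each $q$ in (8), some $L\le\log B$ has $\Psi_L(q,B)\ge(AL^2)^L$. If $C'\ge12A_0$, then

$$\psi(s,q)\ge\left[\frac{AL^2}{\sqrt2\,m\,(1+12AL^2/C')}\right]^{2L}\ge\left[\frac{A_0}{2\sqrt2\,m}\right]^{2L}\ge\frac{24}{\varepsilon}.$$

**Case $A<A_0$.** By the Weierstrass theorem, fix a polynomial $S\ge0$ on $\Delta$ with $S\le1$ on $V$ and $S\ge48/\varepsilon$ where $\operatorname{dist}\ge\varepsilon/2$. Its degree $\ell$ does not depend on $k$. For large $C$ and all $s\ge s_0$,

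$$\omega_\ell(s)\ge(1+3\ell^2A_0/C')^{-\ell}\ge1/2.$$

This proves (8), and $|\Xi_x|=O(B)\le B^8$ for large $k$.

**Error probability.** The statistic has mean $\sum_xs_x\psi(s_x,p_x)$. This is at most $n$ under the null, and at least $3n$ under the alternative by (7) and (8). The summands are independent, so (6) bounds the variance by $21nB^{16}$. Chebyshev's inequality bounds each error by $21B^{17}\log k/k=o(1)$. ∎

### A.3 Upper bounds in Theorem 5.4

This argument applies to every algebraic $V$. Let $r=r_+$, and let $S\in\mathcal P_r$ be nonnegative with zero set $V$. After splitting, compute (3) on $\mathrm{Poi}(n)$ new samples.

By (2) and (6), the variance is $O(n)$. The mean is zero under the null, and in general

$$\mathbb ET_{\rm col}=\sum_xs_x\Pr\{\mathrm{Poi}(s_x)\ge r-1\}\,S(p_x)\gtrsim\sum_xs_x\min(1,s_x)^{r-1}S(p_x).$$

It suffices to make this a large multiple of $\sqrt n$ under the alternative. For fixed $\varepsilon$, (7) and compactness give $\mathbb ET_{\rm col}\gtrsim n(n/k)^{r-1}$. Hence $n=Ck^{(2r-2)/(2r-1)}$ suffices.

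Now suppose $S\ge\operatorname{dist}^r$, and let constants be independent of $\varepsilon$. Either the strata with $s_x\le1$ or those with $s_x>1$ contribute at least $n\varepsilon/2$ to $\sum_xs_x\operatorname{dist}(p_x)$. Hölder's inequality on that group, together with (6), gives

$$\mathbb ET_{\rm col}\gtrsim\frac{(n\varepsilon)^r}{\max(k,n)^{r-1}}.$$

Let $n$ be $C$ times the right side of (5). For $\varepsilon\ge k^{-1/(2r)}$, both $n^{2r-1}\varepsilon^{2r}/k^{2r-2}$ and $n\varepsilon^{2r}$ are at least $C$. So $\mathbb ET_{\rm col}\gtrsim\sqrt{Cn}$. ∎

## B Proofs of the lower bounds

### B.1 A comparison lemma

We write $|\mu|$ for the total variation norm of a measure. For a finite measure $\mu$ on $(0,R]\times\Delta$ and $\mathbf j\in\mathbb N^m\setminus\{0\}$, define

$$f_\mu(\mathbf j)=\int e^{-s}\prod_{z=1}^m\frac{(sp(z))^{j_z}}{j_z!}\,d\mu(s,p).$$

**Lemma B.1.** *There is an absolute constant $C_*$ with the following property. Let $R\ge1$, and let $\mu_0,\mu_1$ be positive measures on $(0,R]\times\Delta$, with $p\in V$ almost everywhere under $\mu_0$. Put $W_i=\int s\,d\mu_i$ and $G=\int s\operatorname{dist}(p)\,d\mu_1$. Suppose that, for $i=0,1$,*

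$$|\mu_i|\le k/2,\qquad W_i\ge4n,\qquad G\ge4\varepsilon W_1,\qquad\min(k,n,G)\ge C_*R,$$

*and that $\sum_{\mathbf j}\big(\sqrt{f_{\mu_0}(\mathbf j)}-\sqrt{f_{\mu_1}(\mathbf j)}\big)^2\le1/100$. Then $n^*(k,\varepsilon)>n$.*

*Proof.* Draw a Poisson process $\{(s_x,p_x)\}$ with intensity $\mu_i$. Give each point independent counts $\mathrm{Poi}(s_xp_x(z))$, $z\in[m]$. The variances of $\sum s_x$ and, for $i=1$, of $\sum s_x\operatorname{dist}(p_x)$ are at most $RW_i$ and $2RG$.

For large $C_*$, Chebyshev's inequality shows that the following hold together with probability at least $0.95$:

- There are at most $k$ points.
- $W_i/2\le\sum s_x\le2W_i$.
- The total count is at least $n$.
- If $i=1$, then $\sum s_x\operatorname{dist}(p_x)\ge G/2$.

Give the points random distinct labels in $[k]$, and set $w_x\propto s_x$. Then $D=0$ for $i=0$ and $D\ge\varepsilon$ for $i=1$. Given the total count, the observations in random order are i.i.d. from this distribution.

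Because the labels are random, this sample can be simulated from the multiset of nonzero count vectors. A tester using at most $n$ samples would therefore force total variation distance at least $2\cdot0.95\cdot\frac23-1>1/4$ between the two laws of this multiset.

On the other hand, the multiplicities of the count vectors are independent $\mathrm{Poi}(f_{\mu_i}(\mathbf j))$ variables. The two laws have Hellinger affinity at least $e^{-1/200}$, so their total variation distance is at most $1/10$. ∎

### B.2 Proof of Theorem 5.2(b)

Fix $q\notin V$, and abbreviate $\Psi_j=\Psi_j(q,k)$ and $\bar A=\bar A(q,k)$. Set

$$R=\log k,\qquad J=\lceil12R\rceil,\qquad\Lambda=4J^2/R\asymp\log k,\qquad t=\frac1{4\bar A\Lambda}.$$

We imitate a stratum with parameters $(t,q)$ by a signed mixture of null strata, one degree at a time.

**Step 1: conditional laws.** For each $j\ge1$ there is a signed measure $\rho_j$ on $V$ such that

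$$\Big|P(q)-\int P\,d\rho_j\Big|\le\frac{2\sqrt m\,\Psi_j}{k}\|P\|_\Delta\qquad(P\in\mathcal P_j). \tag{9}$$

Moreover, $|\rho_j|\le\Psi_j$ for $j\ge2$, while $\rho_1(V)=1$ and $|\rho_1|\le C_0$ for a constant $C_0=C_0(V)$.

For $j\ge2$, embed $\mathcal P_j$ in the continuous functions on the disjoint union of $V$ and $\Delta$ by $P\mapsto(P|_V,P/k)$. Evaluation at $q$ has norm $\Psi_j$. The Hahn–Banach and Riesz theorems give

$$P(q)=\int_VP\,d\rho_j+\frac1k\int_\Delta P\,d\zeta_j,\qquad|\rho_j|+|\zeta_j|=\Psi_j,$$

which implies (9).

For $j=1$, let $q'$ be the Euclidean projection of $q$ onto the affine hull of $V$. Let $\rho_1$ carry the barycentric coordinates of $q'$ in a fixed affine basis chosen from $V$. These coordinates are bounded uniformly in $q$.

If $q\ne q'$, let $\mathbf e$ be the unit vector along $q-q'$. The function $p\mapsto\frac k2\langle p-q',\mathbf e\rangle$ vanishes on $V$ and is bounded by $k$ on $\Delta$. So $\|q-q'\|_2\le2\Psi_1/k$. A linear form has coefficients bounded by its supremum on $\Delta$, and (9) follows.

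**Step 2: stratum sizes.** For each $1\le j\le J$ there is a signed measure $\tau_j$ on $[t,R]$ with

$$\int s^i\,d\tau_j=t^j\mathbf 1\{i=j\}\quad(1\le i\le J),\qquad\int s\,d|\tau_j|\le\frac{2t(t\Lambda)^{j-1}}{(2j-2)!}. \tag{10}$$

The Markov brothers' inequality [18], rescaled to $[0,R]$, implies that every polynomial $Q$ of degree at most $J$ satisfies

$$\frac{\|Q^{(i)}\|_{[0,R]}}{i!}\le\frac{\Lambda^i}{(2i)!}\|Q\|_{[0,R]}.$$

The case $i=1$ and $t\Lambda\le1$ give $\|Q\|_{[0,R]}\le2\|Q\|_{[t,R]}$. Thus, on polynomials of degree below $J$, extracting the coefficient of $s^{j-1}$ has norm at most $2\Lambda^{j-1}/(2j-2)!$ with respect to $\|\cdot\|_{[t,R]}$. Represent this functional by a signed measure of the same norm, and multiply that measure by $t^j/s$. This proves (10).

**Step 3: the two hypotheses.** Let $C_1=2C_0+3$ and $\kappa=k/(2C_1)$. Define

$$\nu=\kappa\sum_{j=1}^J\tau_j\otimes\rho_j,\qquad\mu_0=\nu_+,\qquad\mu_1=\nu_-+\kappa\,\delta_{(t,q)},$$

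where $\nu_\pm$ are the positive and negative parts of $\nu$.

We have $\Psi_{i+1}\le(\bar Ai^2)^i$ and $(2i)!\ge(2i/e)^{2i}$. Therefore

$$\int s\,d|\nu|\le2\kappa t\Big[C_0+\sum_{i\ge1}(e^2/16)^i\Big]\le(C_1-1)\kappa t.$$

Since $s\ge t$ on the support, $|\nu|+\kappa\le k/2$. In particular, $|\mu_i|\le k/2$.

By (10) and $\rho_1(V)=1$, we have $\int s\,d\nu=\kappa t$. Consequently,

$$\kappa t\le W_0=W_1\le C_1\kappa t,\qquad G\ge\kappa t\operatorname{dist}(q).$$

So $G\ge4\varepsilon W_1$ whenever $\operatorname{dist}(q)\ge C_V\varepsilon$, where $C_V=4C_1$.

**Step 4: indistinguishability.** Let $u:\mathbb N^m\to[-1,1]$ satisfy $u(0)=0$, and let $\phi(s,p)$ be its mean in a stratum with parameters $(s,p)$. Conditioning on the total count gives

$$\phi(s,p)=e^{-s}\sum_{i\ge1}\frac{s^i}{i!}U_i(p),\qquad U_i\in\mathcal P_i,\quad\|U_i\|_\Delta\le1.$$

Expanding $e^{-s}$ gives $\phi=\sum_{i\ge1}s^i\phi_i(p)$, where $\phi_i\in\mathcal P_i$ and $\|\phi_i\|_\Delta\le2^i/i!$. By (9) and (10),

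$$\Big|\int\phi\,d(\mu_1-\mu_0)\Big|\le2\sqrt m\sum_{j=1}^J\frac{(2t)^j\Psi_j}{j!}+k\sum_{i>J}\frac{(2R)^i}{i!}.$$

In the first sum, the term $j=1$ is at most $2t\bar A=O(1/\log k)$. The term $j=i+1$, for $1\le i<J$, is at most

$$2t\,(2et\bar Ai)^i\le2t\,2^{-i}.$$

The last term of the bound is at most $k2^{-J}=o(1)$, because $2eR/J\le1/2$. Taking the supremum over $u$ yields

$$\sum_{\mathbf j}|f_{\mu_1}(\mathbf j)-f_{\mu_0}(\mathbf j)|=o(1),$$

uniformly in $q$. This also bounds the sum of squares in Lemma B.1.

Finally, choose $q$ with $\operatorname{dist}(q)\ge C_V\varepsilon$ and $\bar A(q,k)\le2\bar A_{C_V\varepsilon}(k)$. Apply Lemma B.1 with $n=\kappa t/4$. The proviso in the theorem gives $\min(n,G)\gtrsim\log^2k$, which exceeds $C_*R$ for large $k$. ∎

### B.3 Lower bounds in Theorem 5.4

Let $v\in V$ be strictly positive, and put $r=r_-$. The point $v$ is the mean of a measure that charges a point outside $V$, so $r\ge2$.

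By minimality of $r$, there are probability measures $\nu_0$ on $V$ and $\nu_1$ on $\Delta$ with equal moments below degree $r$ and with $\gamma=\int\operatorname{dist}\,d\nu_1>0$.

Assume $k^{-1/(2r)}\le\varepsilon\le\gamma/8$. Let $N$ be $c$ times the right side of (5), where $c\le1/4$ is small. Then $N\le k/4$. Define

$$t=\frac{32\varepsilon N}{\gamma k}\le1,\qquad\mu_i=\frac k4\,\delta_t\otimes\nu_i+N\delta_{(1,v)}.$$

We have $|\mu_i|\le k/2$, $N\le W_i\le2N$, and $G=8\varepsilon N\ge4\varepsilon W_1$. Both $N$ and $G$ tend to infinity, uniformly in $\varepsilon$.

For count vectors of total $i<r$, the values $f_{\mu_0}$ and $f_{\mu_1}$ agree. For total $i\ge r$, write $\mathbf j!=\prod_zj_z!$ and $v_{\min}=\min_zv(z)$. Then

$$|f_{\mu_0}(\mathbf j)-f_{\mu_1}(\mathbf j)|\le\frac{kt^i}{\mathbf j!},\qquad f_{\mu_0}(\mathbf j)\ge\frac{Nv_{\min}^i}{e\,\mathbf j!}.$$

It follows that

$$\sum_{\mathbf j}\big(\sqrt{f_{\mu_0}}-\sqrt{f_{\mu_1}}\big)^2\le\frac{ek^2}{N}\sum_{i\ge r}\frac{(mt^2/v_{\min})^i}{i!}\lesssim\frac{k^2t^{2r}}N\lesssim c^{2r-1},$$

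with constants independent of $\varepsilon$. For small $c$, Lemma B.1 with $R=1$ gives $n^*>N/4$. ∎

## C Proofs of the classification

### C.1 Proof of Theorem 5.3

If $V$ is algebraic and $q\notin V$, scaling an equation that fails at $q$ shows that $A(q,\infty)=\infty$. The three cases are therefore exclusive, and they are clearly exhaustive.

**Case 1.** A sum of squares of defining equations gives $r_+\le2d$. Apply Appendix A.3.

**Case 3.** By (1), $\bar A(q,k)$ is bounded in $k$. For $\varepsilon\le\operatorname{dist}(q)/C_V$, both bounds in Theorem 5.2 are of order $k/\log k$.

**Case 2.** Since $V$ is not algebraic, Hilbert's basis theorem gives a point $q\in\Delta\setminus V$ at which every polynomial vanishing on $V$ also vanishes. Evaluation at $q$ is then a linear functional on the finite-dimensional space $\mathcal P_L|_V$. So $\Psi_L(q,\infty)<\infty$ for each $L$.

For every $L_0$, this gives $\bar A(q,k)\le\max\{C(L_0),k^{1/L_0}\}$. Theorem 5.2(b) yields $n^*\ge k^{1-o(1)}$.

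For the upper bound, fix any $K$. Each $q$ with $\operatorname{dist}(q)\ge\varepsilon/2$ admits some $L$ and $P\in\mathcal P_L$ with $\|P\|_V\le1$ and $|P(q)|>(KL^2)^L$. The strict inequality persists near $q$. By compactness, finitely many such polynomials cover all these points, so $A_{\varepsilon/2}(B)\ge K$ for large $B$. Theorem 5.2(a) gives $n^*=o(k/\log k)$.

**Sets with interior.** Take any $q\notin V$ and a line through $q$ that meets $V$ in a set containing an interval. Chebyshev's bound on growth outside an interval [18] gives $|P(q)|\le C^L\|P\|_V$ for $P\in\mathcal P_L$. Hence $A(q,\infty)<\infty$.

**Semialgebraic sets.** We use Sadullaev's theorem [19]: *if $W$ is an irreducible complex affine variety and $K$ is a compact, non-pluripolar subset of its regular part, then*

$$\sup\{|P(z)|^{1/L}:\ L\ge1,\ \deg P\le L,\ \|P\|_K\le1\}$$

*is locally bounded for $z\in W$.*

A semialgebraic $V$ is a finite union of connected semialgebraic real-analytic manifolds $M_i$. The complex Zariski closure $W_i$ of $M_i$ is irreducible, and its complex dimension equals $\dim M_i$ [4, §§2.8, 2.9, 8.4].

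If $V$ is not algebraic, some $q\in\Delta\setminus V$ lies in some $W_i$, necessarily of dimension $b\ge1$. Since $M_i$ is Zariski dense in $W_i$, it contains a regular point of $W_i$. Near that point, complexifying a real-analytic chart of $M_i$ identifies $(W_i,M_i)$ with $(\mathbb C^b,\mathbb R^b)$.

A real ball is non-pluripolar in $\mathbb C^b$ [20]. Its image is a compact set $K\subseteq V$ to which Sadullaev's theorem applies. Hence $\Psi_L(q,\infty)\le C^L$, and Case 3 holds. ∎

### C.2 The degree claims in Theorem 5.4

If $S\in\mathcal P_{r_+}$ is nonnegative with zero set $V$, matching its integral forces a measure onto $V$. So $r_-\le r_+\le2d$.

Let $I_j\subset\mathcal P_j$ consist of the polynomials that vanish on $V$. Suppose a finite positive measure $\mu$ annihilates $I_j$ and charges a point outside $V$. Then $\mu$ agrees on $\mathcal P_j$ with some signed measure $\rho$ on $V$. Normalizing $\rho_+$ and $\mu+\rho_-$ shows that $r_->j$.

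For $j<d$, some $q\notin V$ is a common zero of $I_j$, and we take $\mu=\delta_q$. This proves $r_-\ge d$.

Now let $j=r_+-1$, and suppose $I_j$ contains no nonzero nonnegative polynomial. The convex cone generated by point evaluations in the dual of $I_j$ lies in no closed half-space. It is therefore the whole dual space. For any $q\notin V$, the negative of evaluation at $q$ is a nonnegative combination of evaluations. This supplies the required $\mu$, so $r_-=r_+$. ∎

### C.3 Proof of Corollary 5.5

The set $V$ contains a strictly positive point, and $Q^2$ shows that $r_+\le2d$. Let $S$ be a form that is nonnegative on $\Delta$ and vanishes on $V$. By Theorem 5.4, it suffices to show that $Q^2$ divides $S$.

Let $Q_1$ be an irreducible factor of $Q$. Its zero set disconnects the open positive orthant, so it has dimension $m-1$ there [4, §4.5]. Every polynomial vanishing on this piece is divisible by $Q_1$, because the common zeros of two coprime polynomials have dimension at most $m-2$.

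The points of this piece are interior minima of $S$. Hence $Q_1$ divides $S$ and all its partial derivatives. Writing $S=Q_1S_1$, we find that $Q_1$ divides $S_1\,\partial_iQ_1$ for all $i$. Some $\partial_iQ_1$ is nonzero and has smaller degree than $Q_1$, so $Q_1$ divides $S_1$. Since $Q$ is squarefree, $Q^2$ divides $S$. ∎

## D Proofs for the applications

### D.1 Proof of Corollary 6.1

**Rank.** The sum of squared $(h+1)\times(h+1)$ minors gives $r_+\le2h+2$. Let $S$ be a form of smaller degree that is nonnegative on nonnegative matrices. Suppose it vanishes on those of rank at most $j$, where $h\le j<\min(a,b)$.

For positive matrices $U\in\mathbb R^{a\times(j+1)}$ and $W\in\mathbb R^{(j+1)\times b}$, consider $M\mapsto S(UMW)$. On nonnegative matrices $M$, this form is nonnegative and vanishes when $\det M=0$. The determinant is irreducible and changes sign on positive matrices. By Appendix C.3, the form is divisible by $(\det M)^2$, so its degree forces it to be zero.

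This polynomial identity extends to all real $U,M,W$. Thus $S$ vanishes on all matrices of rank at most $j+1$, and induction gives $S=0$. Theorem 5.4 applies with $r_-=r_+=2h+2$.

**Hidden states.** The hypothesis says that each table has nonnegative rank at most $h$. The set $V$ of such tables is compact and semialgebraic. For $h\le2$, it equals the set of tables of rank at most $h$ [9], which we have just treated.

For $h\ge3$, use the matrix with rows $1100$, $1010$, $0101$, $0011$. It has rank three and nonnegative rank four [9]. Take its direct sum with an identity matrix of size $h-3$, pad with zeros, and normalize. The result has rank $h$ and lies outside $V$.

A form that vanishes on all nonnegative products with inner dimension $h$ vanishes on all real ones, and hence at this matrix. So $V$ is not algebraic, and Theorem 5.3 applies. ∎

### D.2 Proof of Corollary 6.2

Put $c_i=\alpha_i\sum_j\beta_j-\beta_i\sum_j\alpha_j$. The effect is zero or undefined exactly when

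$$Q=\sum_ic_iy_i\prod_{j\ne i}u_j$$

vanishes. Here we use $0\le y_i\le u_i$. The form $Q$ has degree $g+2$ and is linear in $y$.

For $g\ge3$, the $c_i$ are pairwise non-proportional irreducible quadrics. The coefficients of the $y_i$ therefore have no common factor, so $Q$ is irreducible. Exchanging $\alpha$ and $\beta$ changes its sign. Apply Corollary 5.5. ∎

### D.3 Proof of Corollary 6.3

Set $B=k^{1/20}$. A point with $\operatorname{dist}(q)\ge\varepsilon/2$ is at least $\varepsilon/4$ away from every point of $V\subset[0,1]$.

**Powers of $1/2$.** Lagrange interpolation at $1,\frac12,\dots,2^{-L}$ gives $\Psi_L(q,\infty)\le(L+1)2^{L^2}$. Hence

$$\bar A(q,k)\le\sup_L\min\{e^{CL},k^{1/L}\}\le e^{O(\sqrt{\log k})}.$$

Conversely, let $L=\lfloor\sqrt{\log B}\rfloor$ and

$$P(p)=2^{L(L-1)/2}\prod_{j=0}^{L-1}(p-2^{-j}).$$

Then $\|P\|_V\le1$ and $\|P\|_\Delta\le B$. Thus $A_{\varepsilon/2}(B)\ge2^{(L-1)/2}\varepsilon/(4L^2)=e^{\Omega(\sqrt{\log k})}$.

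**Polynomial spacing.** Consecutive nodes $j^{-a}$, $L\le j\le2L$, are at least $\eta=a(2L)^{-a-1}$ apart. Lagrange interpolation at these nodes gives

$$\Psi_L(q,\infty)\le\frac{2^L}{\eta^LL!}\le(CL^a)^L.$$

Put $L_0=\log k/\log\log k$. For $L\ge L_0$ and large $k$, we have $k^{1/L}/L^2\le1$. Therefore $\bar A(q,k)\lesssim\max(1,L_0^{a-2})$.

Conversely, take $L=\lfloor cL_0\rfloor$ for a small constant $c$, and

$$P(p)=(L^2/e)^{aL}\,p^L\prod_{j=1}^L(p-j^{-a})\in\mathcal P_{2L}.$$

The bound $L!\ge(L/e)^L$ gives $\|P\|_V\le1$, and $\|P\|_\Delta\le L^{2aL}\le B$. Together with $A\ge1$, this gives $A_{\varepsilon/2}(B)\gtrsim\max(1,L_0^{a-2})$.

In both examples, Theorem 5.2 now gives the stated rate. ∎
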